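# Identifying Causal Structure Shifts from Two Samples per Environment via Noise Singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for detecting edges that appear or disappear across environments rely on learning the distribution within each environment. We show that two samples from each of many environments can be enough. We study acyclic models with uniformly smooth, possibly non-additive mechanisms and with noise densities that have singularities of a common order, such as the kink of a Laplace density. We assume that the resulting singularity of each conditional density moves with every parent and stays in a bounded range, and that the noises have unbounded support. Within this class, graphs, mechanisms and noises may vary arbitrarily across environments. We prove that the law of a within-environment pair determines every parent set that occurs with positive probability, and hence which edges shift. Faithfulness, a common causal order and independence of mechanisms are not needed. With hidden nodes, exactly the fully observed parent sets are recovered. One sample per environment does not suffice. Our estimator fits no regressions. Under bounded degree and quantitative signal conditions, it recovers the parent sets of $d$ variables in polynomial time from $O(\log d)$ pairs.

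## 1 Introduction and Related Work

A *causal structure shift* is a change in the parent set of a variable from one environment to another. Anonymous (2027) identifies such shifts in additive noise models (ANMs) with a common causal order, bounded mechanisms, and log-concave noise that has a kink or a super-exponential tail. The accompanying algorithm, STORM, estimates conditional means in each environment and compares the detected edges. That paper leaves finite-sample recovery, hidden confounding and cyclic union graphs open. It also notes that failing to detect an edge is weak evidence of its absence (Gelman & Stern, 2006).

Many studies have numerous environments and few observations in each, for example duplicate measurements per patient. No within-environment regression can then be estimated. Every environment brings its own graph and its own unknown functions, so this is an infinite-dimensional form of the incidental parameter problem (Neyman & Scott, 1948). We ask whether the shifting edges can still be found.

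DCI (Wang et al., 2018), iSCAN (Chen et al., 2023) and order-based joint learning (Chang & Taskin, 2026) work with a substantial sample from each environment. The closest few-sample result is the causal de Finetti theory of Guo et al. (2023), extended by Reizinger et al. (2025). It uses two samples per environment, but concerns one fixed graph whose mechanisms are drawn independently, and it needs a faithfulness condition. General results for grouped mixtures require a group size that grows with the number of components, unless the components satisfy a condition such as linear independence (Vandermeulen & Scott, 2019). We allow a continuum of components.

Our starting point is the kink condition of Anonymous (2027). Singularities of a single distribution have also been used to identify latent factors (Barin-Pacela et al., 2024; Manring & Huang, 2026). In our setting, pooling the environments can erase every singularity. We therefore average *squared* high-frequency coefficients, which cannot cancel and can be estimated from pairs. The principle that high-frequency energy measures singular surfaces goes back to Porod (1951) and underlies microlocal defect measures (Tartar, 1990; Gérard, 1991). Estimating quadratic functionals from pairs is also classical (Bickel & Ritov, 1988). What we add is that one such energy, computed from the marginal on a set $F$, is positive exactly when $F$ consists of a node and its parents.

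**Contributions.** Our positive results assume uniformly smooth mechanisms and noise singularities of a common order that move with every parent (Assumptions 1–3).

- **Identifiability from two samples (§3.2).** If the singularities stay in a bounded range and the noises have unbounded support, pairs identify every fully observed parent set of every observed node with singular noise (Theorem 1). Edges may reverse across environments.
- **Unbounded mechanisms (§3.2).** Suppose instead that all nodes are observed and have singular noise. Two samples then decide whether the graph varies. Four identify all parent sets under a common order, and $2d$ identify all graphs that occur (Theorem 2).
- **Finite-sample recovery (§3.3).** Under bounded degree and quantitative signal conditions, the required number of environments is logarithmic in $d$ and polynomial in the inverse edge strength and the inverse frequency of the rarest parent set (Theorem 3).
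- **Lower bounds (§4).** One sample per environment can carry no information about the graphs. Without a moving singularity, no finite number decides whether the graph varies in our non-additive class. The factor $\log d$ is necessary (Theorem 4).

## 2 Problem Setup

**Notations.** Let $V=[d]$. In a directed acyclic graph (DAG) on $V$, the *family* of $j$ is $\mathrm{fa}(j)=\{j\}\cup\mathrm{pa}(j)$, and $j$ is its *head*. Distinct nodes have distinct families, because equal families would create a two-cycle. For a measure $\nu$ on $\mathbb R^V$, we write $\nu_F$ for its marginal on $F$. Derivatives of densities and measures are distributional. We write $\bar q(n)=1/\{\pi(1+n^2)\}$ for the Cauchy density.

**Causal models across environments.** An environment is an acyclic structural causal model $M$,
$$
X_j=f_j(X_{\mathrm{pa}(j)},N_j),\qquad j\in V, \tag{1}
$$
whose noises $N_j$ are independent with densities $q_j$. Let $P^M$ be the law of $X$. An ANM is the case $f_j(u,n)=g_j(u)+n$.

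Environments are drawn independently from an unknown *population* $\Pi$, with all model components measurable in the draw. The graph, mechanisms and noise densities may depend on each other in any way. Only a fixed set $O\subseteq V$ is observed. With $m$ independent samples per environment, the observable law is
$$
Q_m=\int (P^M_O)^{\otimes m}\,\Pi(dM).
$$

**Definition 1 (Occurring parent sets and shifts).** Let $\mathcal P_j=\{S:\Pi(\mathrm{pa}(j)=S)>0\}$. The *shift set* of $j$ is
$$
\mathcal S_j=\Big(\bigcup_{S\in\mathcal P_j}S\Big)\setminus\Big(\bigcap_{S\in\mathcal P_j}S\Big).
$$

Thus $k\in\mathcal S_j$ exactly when two independently drawn environments disagree about $k\to j$ with positive probability. The collection $\mathcal P_j$ also determines all possible values of the pairwise shift $\mathrm{pa}_e(j)\triangle\mathrm{pa}_{e'}(j)$ studied by Anonymous (2027).

Fix integers $r,D\ge1$ and a constant $L\ge1$. The following assumptions apply to every node, observed or hidden, in almost every environment.

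**Assumption 1 (Mechanisms).** *Each node has at most $D$ neighbors. Each $f_j$ is $C^{r+1}$, its partial derivatives of orders $1,\dots,r+1$ are bounded by $L$, and $\partial_nf_j\ge1/L$.*

Taking $D\ge d-1$ allows all DAGs, so sparsity matters only for the finite-sample rates.

**Assumption 2 (Noise).** *The derivatives $q_j^{(t)}$, $0\le t<r$, are functions with $|q_j^{(t)}|\le L\bar q$, and*
$$
q_j^{(r)}=\tilde q_j+\sum_{s\in\mathcal B_j}J_{j,s}\,\delta_s,\qquad |\tilde q_j|\le L\bar q,\quad 0<|J_{j,s}|\le L .
$$
*Here $\mathcal B_j\subset[-L,L]$ is a possibly empty set whose points are at least $1/L$ apart.*

We call $j$ *singular* if $\mathcal B_j\ne\varnothing$. Exponential and uniform noises are singular with $r=1$. Laplace and triangular noises are singular with $r=2$. Gaussian and logistic noises satisfy the assumption with $\mathcal B_j=\varnothing$.

The conditional density of $X_j$ given its parents is non-smooth at $x_j=f_j(x_{\mathrm{pa}(j)},s)$ for each $s\in\mathcal B_j$. We require every parent to affect this location.

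**Assumption 3 (Moving singularities).** *For $k\in\mathrm{pa}(j)$ and $s\in\mathcal B_j$, we have $\partial_kf_j(X_{\mathrm{pa}(j)},s)\ne0$ almost surely.*

Equivalently,
$$
\omega_M(\eta):=\max_{j,\ k\in\mathrm{pa}(j),\ s\in\mathcal B_j}P^M\big(|\partial_kf_j(X_{\mathrm{pa}(j)},s)|\le\eta\big)\longrightarrow0\quad(\eta\downarrow0),
$$
where an empty maximum is zero. For ANMs with real-analytic mechanisms, such as tanh networks, this only says that no mechanism is constant in one of its parents. That is causal minimality (Peters et al., 2014).

For $j\in O$, the *visible* parent sets are
$$
\mathcal P^{\rm vis}_j=\{S\subseteq O:\ \Pi(\mathrm{pa}(j)=S\text{ and }j\text{ is singular})>0\}.
$$
A population is *fully visible* if $O=V$ and almost surely every node is singular. In that case $\mathcal P_j^{\rm vis}=\mathcal P_j$.

We say that $Q_m$ *identifies* a target if any two populations that satisfy the stated assumptions with the same $r$, and have the same $Q_m$, have the same target. Their other constants and their hidden nodes may differ.

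## 3 Proposed Method: Pair Moments

### 3.1 Overview of Methodology

A singular node $j$ makes the joint density non-smooth along a surface whose equation involves exactly the coordinates in $\mathrm{fa}(j)$. Given a candidate set $F$, we integrate out the coordinates outside $F$ and apply an oscillating filter in every coordinate of $F$. Integration removes the surfaces that involve an outside coordinate. Filtering removes those that omit an inside coordinate. Only surfaces with $\mathrm{fa}(j)=F$ remain.

Fix a real $C^\infty$ function $\varphi$ supported in $[-1,1]$ with $\int\varphi=1$, and set $\psi=\varphi^{(r)}$. For nonempty $F\subseteq O$, a bandwidth $h$, and $A\subseteq\mathbb R^F$, define
$$
\Psi_h(z)=\prod_{k\in F}h^{-1}\psi(z_k/h),\qquad
H^h_{F,A}(x,x')=h^{1-2r}\int_A\Psi_h(z-x_F)\,\Psi_h(z-x'_F)\,dz. \tag{2}
$$
For two independent samples $X,X'$ from the same environment,
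$$
K^M_{F,A}(h):=\mathbb E\big[H^h_{F,A}(X,X')\mid M\big]=h^{1-2r}\int_A(\Psi_h*P_F^M)^2\ \ge0. \tag{3}
$$
Contributions from different environments therefore cannot cancel.

### 3.2 Identifiability Guarantees

**Detecting families and their heads.** The choice $A=\mathbb R^F$ will detect whether $F$ is a family. To find its head from the same pair, we use one more condition.

**Assumption 4 (Bounded locations).** *There is a constant $B$ such that, in almost every environment, $|f_j(u,s)|\le B$ for all $j$, $u$ and $s\in\mathcal B_j$, and every noise has unbounded support.*

Given Assumption 2, this holds for ANMs with uniformly bounded mechanisms and positive noise densities. Under Assumption 4, among surfaces with family $F$, only those with head $j$ can enter
$$
A_{F,j}=\{z\in\mathbb R^F:\ |z_k|>B+1\text{ for all }k\in F\setminus\{j\}\}.
$$

We now describe the limit of (3). If $F$ is not a family in $M$, put $\kappa^M_{F,A}=0$. If $F=\mathrm{fa}(j)$, let $a$ be the density of $X_{\mathrm{pa}(j)}$ and put
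$$
\kappa^M_{F,A}=\sum_{s\in\mathcal B_j}J_{j,s}^2\int
\mathbf 1\{(u,f_j(u,s))\in A\}\,
\frac{a(u)^2\,\Gamma(\nabla_uf_j(u,s))}{\{\partial_nf_j(u,s)\}^{2r}}\,du, \tag{4}
$$
where
$$
\Gamma(b)=\frac1{2\pi}\int|\hat\varphi(t)|^2\prod_{k\in\mathrm{pa}(j)}|\hat\psi(tb_k)|^2\,dt .
$$
For a root, $a=1$ and there is no integral over $u$. Since $|\hat\psi(t)|=|t|^r|\hat\varphi(t)|$ and $\hat\varphi(0)=1$, integrating over a small interval around zero gives
$$
\Gamma(b)\ge c\prod_k|b_k|^{2r}\qquad\text{whenever }\max_k|b_k|\le L. \tag{5}
$$

**Proposition 1 (Limit of the pair moment).** *Under Assumptions 1 and 2, there are $C$ and $h_0\in(0,1]$, depending only on $(r,L,D,\varphi)$, with the following property. For $1\le|F|\le D+1$, $A=\mathbb R^F$, $h\le h_0$ and $\eta\in(0,1]$, we have $\kappa^M_{F,A}\le C$ and*
$$
\Big|\sqrt{K^M_{F,A}(h)}-\sqrt{\kappa^M_{F,A}}\Big|\le C\Big(\frac{\sqrt h}{\eta}+\sqrt{\omega_M(\eta)}\Big). \tag{6}
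$$
*If Assumption 4 also holds, the same is true for $A=A_{F,i}$ and every $i\in F$.*

*Proof sketch.* Differentiating $P^M$ $r$ times gives a bounded density plus measures carried by the singular surfaces. A surface that involves a coordinate outside $F$ projects to a bounded density, apart from a nearly tangent part whose mass is controlled by $\omega_M$. A surface that omits a coordinate of $F$ can be differentiated once more in that coordinate, which gains a factor $h$. The remaining surfaces are replaced by their tangent planes, giving (4). The full proof is in Appendix A.2. □

**Identifiability of structure shifts.** Averaging over environments gives our main result.

**Theorem 1 (Two samples identify the parent sets).** *Suppose Assumptions 1–4 hold. Let $j\in O$, $S\subseteq O\setminus\{j\}$ with $|S|\le D$, and $F=S\cup\{j\}$. The following limit exists, and*
$$
\lim_{h\downarrow0}\ \mathbb E_{Q_2}\big[H^h_{F,A_{F,j}}(X,X')\big]>0
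\quad\Longleftrightarrow\quad S\in\mathcal P_j^{\rm vis}. \tag{7}
$$
*Hence $Q_2$ identifies every $\mathcal P^{\rm vis}_j$. For fully visible populations, it identifies every $\mathcal P_j$, every shift set $\mathcal S_j$, and the union graph.*

An absent edge now produces a positive signal. The edge $k\to j$ is shown to be absent in some environments when (7) holds for a set $S$ that omits $k$. Hidden nodes create no false parent sets: a positive limit certifies that, in a positive fraction of environments, $S$ is the complete parent set of $j$.

**Example.** Let all noises be standard Laplace, and let
$$
X_1=N_1,\qquad X_2=\sin(\Theta_2+X_1)+N_2,\qquad X_3=\sin(\Theta_3+X_2+\xi X_1)+N_3 .
$$
Each environment has independent uniform phases $\Theta_2,\Theta_3$ and an independent fair coin $\xi\in\{0,1\}$. The pooled variables are mutually independent. Nevertheless, (7) returns $\mathcal P_1=\{\varnothing\}$, $\mathcal P_2=\{\{1\}\}$ and $\mathcal P_3=\{\{2\},\{1,2\}\}$. The only shifting edge is $1\to3$.

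**Unbounded mechanisms.** Assumption 4 excludes linear mechanisms, unbounded batch offsets and compactly supported noise. Without it, we recover heads from the way families occur together.

**Theorem 2 (Identifiability without bounded locations).** *Among fully visible populations satisfying Assumptions 1–3:*

*(a) $Q_2$ identifies whether the graph is almost surely constant, and identifies the graph when it is.*

*(b) If the union graph is assumed acyclic, $Q_4$ identifies every $\mathcal P_j$ and $\mathcal S_j$.*

*(c) $Q_{2d}$ identifies the set of DAGs that have positive probability.*

**Comparison with residual-based identification.** Anonymous (2027) covers Gaussian noise and needs less smoothness of the mechanisms. Our model class therefore does not contain theirs. In return for the singularity conditions, Theorem 1 dispenses with additivity, log-concavity and the common order, tolerates hidden nodes, and replaces knowledge of each environment's distribution by two draws from it.

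### 3.3 Estimation Procedure

Given pairs $(X^e,X'^e)$ from $E$ environments, a bandwidth $h$ and a threshold $\tau$, define
$$
\widehat{\mathcal P}_j=\Big\{S\subseteq O\setminus\{j\}:\ |S|\le D,\ \
\frac1E\sum_{e=1}^EH^h_{F,A_{F,j}}(X^e,X'^e)>\tau,\ \text{ where }F=S\cup\{j\}\Big\}. \tag{8}
$$
This takes at most $Ed^{D+1}$ kernel evaluations. Each is a product of at most $D+1$ one-dimensional integrals.

For a uniform guarantee, we quantify the edge strength by $\lambda$ and the frequency of the rarest parent set by $\rho$.

**Assumption 5 (Signal strength).** *There are $\lambda,\rho,\gamma\in(0,1]$ such that:*

*(i) almost every environment has $\omega_M(\eta)\le(\eta/\lambda)^\gamma$ for all $\eta>0$;*

*(ii) in almost every environment, each singular $j$ has $|J_{j,s}|\ge1/L$ for all $s\in\mathcal B_j$, and $P^M(B+1<|X_k|\le B+2\text{ for all }k\in\mathrm{pa}(j))\ge1/L$;*

*(iii) $\Pi(\mathrm{pa}(j)=S\text{ and }j\text{ is singular})\ge\rho$ for all $j\in O$ and $S\in\mathcal P_j^{\rm vis}$.*

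For uniformly bounded ANMs with Laplace scales in a compact subset of $(0,\infty)$, condition (ii) holds after enlarging $L$.

**Theorem 3 (Exact recovery).** *Under Assumptions 1–5, there are positive constants $c_1,c_2,c_3,C$, depending only on $(r,L,D,\gamma,\varphi)$, with the following property. Set*
$$
\Delta=c_1\rho\lambda^{2rD},\qquad h=\lambda^2(c_2\Delta)^{1+2/\gamma},\qquad \tau=\Delta/4 .
$$
*If $\delta\in(0,1)$ and*
$$
E\ge C\,\Delta^{-2}h^{-(4r+D-1)}\log(2d/\delta), \tag{9}
$$
*then, with probability at least $1-\delta$, $\widehat{\mathcal P}_j=\mathcal P^{\rm vis}_j$ for all $j\in O$. The conclusion also holds if the pairs are i.i.d. from any law within total variation distance $c_3\Delta h^{2r+D}$ of $Q_2$.*

The last statement allows slightly rounded kinks and a small amount of contamination. Theorem 3 also applies to a few large environments. Split each sample into pairs and apply (8) separately to each environment, with $\Pi$ a point mass and $\rho=1$. Under full visibility, a union bound then gives simultaneous recovery of all sets $\mathrm{pa}_e(j)\triangle\mathrm{pa}_{e'}(j)$.

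## 4 Lower Bounds

The next theorem shows that the second sample, the moving singularity and the logarithmic factor cannot be removed.

**Theorem 4 (Limits of identification and recovery).**

*(a) For every distribution on DAGs over $V$, there is a fully visible population of Laplace-noise ANMs that has this graph distribution and satisfies Assumptions 1–4. All these populations have the same $Q_1$.*

*(b) For every $m$, there are two bivariate populations of models (1) with the same $Q_m$, such that the graph is constant in one and varies in the other. They can be chosen with Gaussian noise, satisfying Assumptions 1–4. They can also be chosen with Laplace noise, satisfying Assumptions 1, 2 and 4.*

*(c) For $d\ge3$, there are $d-1$ fully visible populations that satisfy Assumptions 1–5 with constants independent of $d$, and have the following property. Any estimator of the parent sets from $E$ pairs errs on one of them with probability at least $1-(4E+\log2)/\log(d-1)$.*

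## 5 Conclusion

For smooth mechanisms with moving noise singularities, bounded singular locations and unbounded noise support, two samples per environment are necessary and sufficient to identify the visible parent sets. Under full visibility, they identify every shifting edge. With bounded degree and quantitative signal conditions, thresholding the same moments gives exact recovery from $O(\log d)$ environments.

**Limitations.** We identify which parent sets occur, but not their frequencies or which environment has which. A node with smooth noise or a hidden parent contributes no parent set of its own. Singularities must share one order, and each environment must be acyclic. We do not know whether the numbers $4$ and $2d$ in Theorem 2 are optimal. The exponents in (9) are large, the tuning uses the model constants, and we report no experiments.

## Appendix A: Proofs

Constants $c,C>0$ may change from line to line. They depend only on $(r,L,D,\varphi)$, and also on $\gamma$ in A.5. In particular, they do not depend on $d$.

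### A.1 Preliminaries

Fix an environment satisfying Assumptions 1 and 2. Let $T_j(x)$ be the solution $n$ of $x_j=f_j(x_{\mathrm{pa}(j)},n)$. It depends only on $x_{\mathrm{fa}(j)}$. By implicit differentiation, its derivatives of orders $1,\dots,r+1$ are bounded by $C$, and $1/L\le\partial_jT_j\le L$. The map $T=(T_j)_j$ is a triangular diffeomorphism of $\mathbb R^d$ with Jacobian determinant $\prod_j\partial_jT_j$.

For finite signed measures $\mu=(\mu_1,\dots,\mu_d)$ on $\mathbb R$, let $P[\mu]$ be the image of $\bigotimes_i\mu_i$ under $T^{-1}$. Thus $P:=P^M=P[q]$. Let
$$
I_k=\{i:k\in\mathrm{fa}(i)\},
$$
which consists of $k$ and its children, so $|I_k|\le D+1$. We use two modifications of $P$:

- $P^{j,s}$ replaces $q_j$ by $\delta_s$.
- $\bar P^k$ replaces $q_i$ by $\bar q$ for every $i\in I_k$.

**Lemma 1.**

*(i) Suppose all $\mu_i$ are probability measures and those with $i\in S$ have densities bounded by $L$. Then $P[\mu]_S$ has a density bounded by $L^{2|S|}$.*

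*(ii) Let $b\in C^1(\mathbb R^d)$ with $b$ and $\partial_kb$ bounded. Suppose $\mu_i'$ is a finite measure for each $i\in I_k$. Then*
$$
\partial_k\big(bP[\mu]\big)=\Big(\partial_kb+b\sum_{i\in I_k}\partial_k\log\partial_iT_i\Big)P[\mu]
+\sum_{i\in I_k}b\,\partial_kT_i\;P[\mu_1,\dots,\mu_i',\dots,\mu_d]. \tag{10}
$$
*For $k\in F$, this derivative commutes with taking the marginal on $F$.*

*Proof.* (i) Given its predecessors in a causal order, each $X_i$ with $i\in S$ has a conditional density at most $L^2$. Averaging gives the same bound conditionally on only the earlier members of $S$. Multiply these bounds.

(ii) If the $\mu_i$ have smooth densities, then $bP[\mu]$ has density $b\prod_i\mu_i(T_i)\,\partial_iT_i$, and (10) is the product rule. In general, convolve each $\mu_i$ with a mollifier and integrate against a smooth compactly supported test function. The coefficients and $T^{-1}$ are continuous, so both sides converge as the mollifier shrinks.

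For the last claim, use test functions $\zeta(x_F)\chi(x_{V\setminus F}/t)$, where $\chi$ is a cutoff equal to one near zero, and let $t\to\infty$. All measures involved are finite. □

### A.2 Proof of Proposition 1

Lemma 1(i) gives $\int a^2\le C$. Also $\Gamma\le C$ and $|\mathcal B_j|\le2L^2+1$. Hence $\kappa^M_{F,A}\le C$.

**Step 1: Decomposition.** Let $k_0$ be the head of $F$ if $F$ is a family, and any element of $F$ otherwise. Apply (10) $r$ times with $k=k_0$. The result is a sum of at most $C$ terms $bP[(q_i^{(t_i)})_i]$, where $\sum_it_i\le r$ and $t_i=0$ outside $I_{k_0}$.

After $t$ applications, each coefficient is a polynomial in the reciprocals $1/\partial_iT_i$ and in derivatives of order at most $t+1$ of the $T_i$, $i\in I_{k_0}$. Thus every application is justified, and the final coefficients are bounded by $C$.

A point mass appears only when some $t_j=r$. That term has coefficient $(\partial_{k_0}T_j)^r$. Assumption 2 therefore gives
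$$
\partial_{k_0}^rP_F=R+\sum_{j\in I_{k_0}}\sum_{s\in\mathcal B_j}\nu_{j,s},\qquad
\nu_{j,s}=\big(J_{j,s}(\partial_{k_0}T_j)^rP^{j,s}\big)_F,\qquad |R|\le C\bar P^{k_0}_F .
$$
By Lemma 1(i), $R$ has a density with $\|R\|_1+\|R\|_\infty\le C$. Hence $\|R\|_2\le C$.

Define $\Phi_h$ as $\Psi_h$, but with $\varphi$ in place of $\psi$ in coordinate $k_0$. Then $\Psi_h=h^r\partial_{k_0}^r\Phi_h$ and $\|\Phi_h\|_1\le C$, so
$$
h^{1/2-r}\,\Psi_h*P_F=\sqrt h\,\Phi_h*R+\sum_{j\in I_{k_0}}\sum_{s\in\mathcal B_j}\sqrt h\,\Phi_h*\nu_{j,s}. \tag{11}
$$
The $L^2(A)$ norm of the left side is $\sqrt{K^M_{F,A}(h)}$. The first term on the right has $L^2$ norm at most $C\sqrt h$. There are at most $C$ other terms.

By Lemma 1(i) applied to $F\setminus\{j\}$, the measure $P_F^{j,s}$ gives mass at most $Ch^{|F|-1}$ to any cube of side $2h$. So every signed measure $\nu$ with $|\nu|\le CP_F^{j,s}$ satisfies $\|\Phi_h*\nu\|_\infty\le C/h$. Consequently,
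$$
h\|\Phi_h*\nu\|_2^2\le C\|\Phi_h*\nu\|_1\le C|\nu|(\mathbb R^F). \tag{12}
$$

**Step 2: Terms with $\mathrm{fa}(j)\not\subseteq F$.** If $j\notin F$, Lemma 1(i) shows that $\nu_{j,s}$ has a bounded density. Its term in (11) then has norm at most $C\sqrt h$.

Otherwise, choose $k\in\mathrm{pa}(j)\setminus F$ and consider the open set
$$
U=\{x:|\partial_kf_j(x_{\mathrm{pa}(j)},s)|>\eta\}.
$$
Fixing $N_j$ does not change the law of $X_{\mathrm{pa}(j)}$, so $P^{j,s}(U^c)\le\omega_M(\eta)$. By (12), the part of $\nu_{j,s}$ that comes from $U^c$ contributes norm at most $C\sqrt{\omega_M(\eta)}$.

We claim that $(\mathbf 1_UP^{j,s})_F$ has a density bounded by $C\eta^{-2}$. For $\epsilon\le1$, let $P_\epsilon$ be obtained from $P$ by making $N_j$ uniform on $(s-\epsilon,s+\epsilon)$. Let $\bar p$ be the density of $\bar P^k$. We have $j\in I_k$, $\bar q\ge c$ on $[-L-1,L+1]$, and $\partial_nf_j\le L$. So the density of $P_\epsilon$ is at most
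$$
C\epsilon^{-1}\,\mathbf 1\{|x_j-f_j(x_{\mathrm{pa}(j)},s)|\le L\epsilon\}\,\bar p(x). \tag{13}
$$

Fix all coordinates except $x_k$, and partition the $x_k$-axis into intervals of length $\eta/(2L)$. The factors of $\bar p$ that depend on $x_k$ are $\bar q(T_i)\partial_iT_i$ for $i\in I_k$. Their logarithms are $C$-Lipschitz, so $\bar p$ varies by at most a factor $C$ on each interval.

On an interval that meets $U$, we have $|\partial_kf_j(x_{\mathrm{pa}(j)},s)|\ge\eta/2$ throughout, because second derivatives are bounded by $L$. The indicator in (13) is therefore nonzero on a subset of length at most $4L\epsilon/\eta$. This is a fraction at most $8L^2\epsilon/\eta^2$ of the interval.

Sum over the intervals and integrate over the other coordinates. Since $k\notin F$, every open set $W\subseteq\mathbb R^F$ satisfies
$$
P_\epsilon(U\cap\{x_F\in W\})\le C\eta^{-2}\bar P^k_F(W)\le C\eta^{-2}\,\mathrm{Leb}(W).
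$$
As $\epsilon\downarrow0$, $P_\epsilon$ converges weakly to $P^{j,s}$. The portmanteau inequality for open sets proves the claim.

The part of $\nu_{j,s}$ that comes from $U$ thus has mass at most $C$ and density at most $C\eta^{-2}$. Its $L^2$ norm is at most $C/\eta$, so it contributes at most $C\sqrt h/\eta$ to (11).

**Step 3: Terms with $\mathrm{fa}(j)\subsetneq F$.** Choose $k\in F\setminus\mathrm{fa}(j)$. Then $k\ne k_0$, because $k_0\in\mathrm{fa}(j)$. Also $j\notin I_k$, so (10) applies to $(\partial_{k_0}T_j)^rP^{j,s}$ without differentiating $\delta_s$. It shows that $\partial_k\nu_{j,s}$ has total variation at most $C$.

The factor of $\Phi_h$ in coordinate $k$ equals $h\,\partial_k\{h^{-1}\varphi^{(r-1)}(z_k/h)\}$. Moving this derivative onto $\nu_{j,s}$ gives $\|\Phi_h*\nu_{j,s}\|_1\le Ch$. By the first inequality in (12), this term contributes norm at most $C\sqrt h$.

If $F$ is not the family of a singular node, all terms have now been bounded and (6) follows.

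**Step 4: Terms with $\mathrm{fa}(j)=F$.** Here $j=k_0$. Write a point of $\mathbb R^F$ as $(u,y)$, where $y$ is coordinate $j$. Put
$$
g_s(u)=f_j(u,s),\qquad w_s(u)=J_{j,s}\,a(u)\,\{\partial_nf_j(u,s)\}^{-r}.
$$
Then $\nu_{j,s}(du,dy)=w_s(u)\,du\,\delta_{g_s(u)}(dy)$. Direct substitution gives
$$
Z_h(u,z):=h\,(\Phi_h*\nu_{j,s})(u,g_s(u)+hz)
=\int\prod_k\psi(v_k)\;\varphi\Big(z+\frac{g_s(u)-g_s(u-hv)}h\Big)\,w_s(u-hv)\,dv .
$$
Define also
$$
Z_0(u,z)=w_s(u)\int\prod_k\psi(v_k)\,\varphi(z+\nabla g_s(u)\cdot v)\,dv .
$$
Both functions vanish for $|z|>1+DL$.

By Lemma 1, $a$ is bounded by $C$ and its first derivatives have total variation at most $C$. The other factor of $w_s$ is bounded and Lipschitz. Thus, for $v\in[-1,1]^{\mathrm{pa}(j)}$,
$$
\|w_s(\cdot-hv)-w_s\|_2^2\le2\|w_s\|_\infty\|w_s(\cdot-hv)-w_s\|_1\le Ch .
$$
The difference quotient of $g_s$ differs from $\nabla g_s\cdot v$ by at most $Ch$, and $\varphi$ is Lipschitz. Minkowski's inequality now gives
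$$
\|Z_h-Z_0\|_{L^2(du\,dz)}\le C\sqrt h. \tag{14}
$$
The Fourier transform of $Z_0(u,\cdot)$ is $w_s(u)\hat\varphi(t)\prod_k\hat\psi(-t\,\partial_kg_s(u))$. By Plancherel's theorem,
$$
\int Z_0(u,z)^2\,dz=w_s(u)^2\,\Gamma(\nabla g_s(u)). \tag{15}
$$

For distinct $s,s'\in\mathcal B_j$, we have $|g_s-g_{s'}|\ge L^{-2}$. Choose $h_0$ so that $2(1+DL)h_0<L^{-2}$. For $h\le h_0$, the functions $\Phi_h*\nu_{j,s}$, $s\in\mathcal B_j$, then have disjoint supports, and their squared norms add.

Suppose first that $A=\mathbb R^F$ or $A=A_{F,j}$. Then $A=A_0\times\mathbb R$ in the coordinates $(u,y)$. The substitution $y=g_s(u)+hz$ gives
$$
\|\sqrt h\,\Phi_h*\nu_{j,s}\|_{L^2(A)}=\|Z_h\|_{L^2(A_0\times\mathbb R)} .
$$
By (14) and (15), the norm of the sum over $s$ is within $C\sqrt h$ of $\sqrt{\kappa^M_{F,A}}$.

Suppose next that $A=A_{F,i}$ with $i\ne j$. On $A$ we have $|y|>B+1$. By Assumption 4, each $\Phi_h*\nu_{j,s}$ is supported in $|y|\le B+h$. These terms vanish on $A$, and $\kappa^M_{F,A}=0$.

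In both cases, the triangle inequality in (11) proves (6). □

### A.3 Proof of Theorem 1

In (6), let $h\downarrow0$ and then $\eta\downarrow0$. By Assumption 3, $K^M_{F,A}(h)\to\kappa^M_{F,A}$ for almost every $M$. Taking $\eta=1$ shows that $K^M_{F,A}(h)\le C$ for $h\le h_0$. By (3) and dominated convergence, the limit in (7) equals
$$
\int\kappa^M_{F,A_{F,j}}\,\Pi(dM).
$$

The integrand is zero unless $F$ is the family of a singular node. By the last case of Step 4, it is also zero unless that node is $j$.

Now suppose that $j$ is singular and $\mathrm{pa}(j)=S$. Each $f_k(u,\cdot)$ is an increasing bijection of $\mathbb R$, and each noise has unbounded support. Hence $|X_k|>B+1$ has positive conditional probability given any values of the predecessors of $k$. By induction along a causal order,
$$
P^M(|X_k|>B+1\text{ for all }k\in S)>0 .
$$
By Assumption 3 and (5), $\Gamma(\nabla_uf_j(u,s))>0$ for $a(u)\,du$-almost every $u$. So (4) is positive, which proves (7).

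To compare two populations, take $L$, $D$ and $B$ large enough for both. The same functionals of $Q_2$ then determine their visible parent sets. The shift sets and the union graph are functions of the $\mathcal P_j$. □

### A.4 Proof of Theorem 2

Say that sets $F_1,\dots,F_\ell$ *co-occur* in a collection of DAGs if they are all families of one DAG in that collection.

**Lemma 2.** *Let $\mathcal G$ and $\mathcal G'$ be collections of DAGs on $V$ with common causal orders $\pi$ and $\pi'$, respectively. Suppose the same pairs of sets, not necessarily distinct, co-occur in both. Then both collections have the same families, and each family has the same head in both. In particular, a DAG is determined by its set of families.*

*Proof.* Pairs of equal sets show that the families agree. The head of a family $F$ in $\mathcal G$ is its $\pi$-last element $t(F)$. Define $t'(F)$ in the same way using $\pi'$.

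Suppose $t\ne t'$. Among the families with $t(F)\ne t'(F)$, choose one for which $t(F)$ is earliest in $\pi$. Put $k=t'(F)$. Then $k\in F$, so $k$ precedes $t(F)$ in $\pi$.

Take $G\in\mathcal G$ with family $F$, and let $F'$ be the family of $k$ in $G$. Then $F'\ne F$ and $t(F')=k$. The choice of $F$ gives $t'(F')=k$. Since $F$ and $F'$ co-occur in $\mathcal G$, some DAG in $\mathcal G'$ has both as families. Both have head $k$ there, which is impossible.

For the last statement, take collections with one element each. □

Let $\mathcal G$ be the set of DAGs with positive $\Pi$-probability. Split $2\ell$ samples from one environment into $\ell$ pairs, which are independent given $M$. Dominated convergence as in A.3 gives
$$
\lim_{h\downarrow0}\mathbb E_{Q_{2\ell}}\prod_{i=1}^{\ell}H^h_{F_i,\mathbb R^{F_i}}\big(X^{(2i-1)},X^{(2i)}\big)
=\int\prod_{i=1}^{\ell}\kappa^M_{F_i,\mathbb R^{F_i}}\,\Pi(dM).
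$$
By full visibility, Assumption 3 and (5), $\kappa^M_{F,\mathbb R^F}>0$ exactly when $F$ is a family in $M$. Thus $Q_{2\ell}$ determines which $\ell$-tuples co-occur in $\mathcal G$.

(a) Take $\ell=1$. Every DAG has exactly $d$ families, and by Lemma 2 distinct DAGs have distinct sets of families. So the graph is constant if and only if exactly $d$ families occur. In that case they determine it.

(b) Take $\ell=2$ and apply Lemma 2. A family together with its head specifies a parent set.

(c) Take $\ell=d$. The co-occurring $d$-tuples of distinct sets list exactly the families of the DAGs in $\mathcal G$. Each such tuple determines its DAG. □

### A.5 Proof of Theorem 3

Fix a candidate $(j,S)$. Let $F=S\cup\{j\}$ and $A=A_{F,j}$, and drop these subscripts.

**Signal.** Suppose $j$ is singular in $M$ and $\mathrm{pa}(j)=S$. Choose $s\in\mathcal B_j$ and put $\eta_0=\lambda(2DL)^{-1/\gamma}$. Let $W$ be the set of $u$ such that $B+1<|u_k|\le B+2$ and $|\partial_kf_j(u,s)|>\eta_0$ for every $k\in S$.

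Assumption 5 and a union bound give $\int_Wa\ge1/(2L)$. The volume of $W$ is at most $2^D$, so the Cauchy–Schwarz inequality gives $\int_Wa^2\ge2^{-D}(2L)^{-2}$. By (4) and (5),
$$
\kappa^M\ge c_1\lambda^{2rD}
$$
for some $c_1\in(0,1]$. For a root, this bound follows directly from (4). Hence $\int\kappa^M\,d\Pi\ge\Delta$ if $S\in\mathcal P^{\rm vis}_j$. Otherwise $\kappa^M=0$ almost surely.

**Bias.** Put $\eta=\lambda(c_2\Delta)^{1/\gamma}$. Then $h/\eta^2=c_2\Delta$ and $\omega_M(\eta)\le c_2\Delta$. For small enough $c_2$, we have $h\le h_0$, and the square of the right side of (6) is at most $\Delta/8$.

It follows that $K^M(h)\le\Delta/8$ when $\kappa^M=0$, and that $K^M(h)\ge\kappa^M/2-\Delta/8$ in general. Therefore
$$
\mathbb E_{Q_2}H^h\le\Delta/8\quad\text{if }S\notin\mathcal P^{\rm vis}_j,\qquad
\mathbb E_{Q_2}H^h\ge3\Delta/8\quad\text{if }S\in\mathcal P^{\rm vis}_j. \tag{16}
$$

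**Fluctuations.** By (2),
$$
|H^h|\le Ch^{1-2r-|F|}\le Ch^{-(2r+D)} .
$$
The kernel vanishes unless $\|X_F-X'_F\|_\infty\le2h$. By Lemma 1(i), this event has $Q_2$-probability at most $Ch^{|F|}$.

Let the pairs have law $Q$ within total variation distance $c_3\Delta h^{2r+D}$ of $Q_2$. This includes $Q=Q_2$. For small enough $c_3$, we have $|\mathbb E_QH^h-\mathbb E_{Q_2}H^h|\le\Delta/16$. Since $2r+D\ge|F|$, we still have $Q(H^h\ne0)\le Ch^{|F|}$. Thus
$$
\mathbb E_Q(H^h)^2\le Ch^{2-4r-|F|}\le Ch^{-(4r+D-1)} .
$$

By Bernstein's inequality, the empirical mean differs from $\mathbb E_QH^h$ by at least $\Delta/16$ with probability at most
$$
2\exp\Big(-\frac{cE\Delta^2}{h^{-(4r+D-1)}+\Delta h^{-(2r+D)}}\Big)\le2\exp\big(-c'E\Delta^2h^{4r+D-1}\big).
$$
There are at most $d^{D+1}$ candidates. Under (9), all their deviations are smaller than $\Delta/16$ with probability at least $1-\delta$. On that event, (16) shows that the threshold $\Delta/4$ classifies every candidate correctly. □

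### A.6 Proof of Theorem 4

(a) Draw the graph from the given distribution. Independently, draw i.i.d. uniform phases $\Theta_j\in[0,2\pi)$. Let
$$
X_j=\sin\Big(\Theta_j+\sum_{k\in\mathrm{pa}(j)}X_k\Big)+N_j,
$$
with standard Laplace noises. Their density satisfies $q''=q-\delta_0$. Assumptions 1, 2 and 4 hold with $r=2$, $D=d$, $B=1$ and an absolute constant $L$. Assumption 3 holds because the cosine has isolated zeros and a nonempty sum of parents has a density.

Consider one sample, and condition on the graph and on the values of the predecessors of $j$. The phase $\Theta_j$ is still uniform, so the argument of the sine is uniform modulo $2\pi$. Under $Q_1$, the coordinates are therefore i.i.d. copies of $\sin\Theta+N$, whatever the graph distribution.

(b) We use moment matching along an affine family, as in Vandermeulen & Scott (2019). Take $r=2$, and let $q$ be the standard Gaussian or Laplace density. Choose a nonzero $C^\infty$ function $g$, compactly supported in $(1,2)$, with $\int g=0$ and $|g|\le q/2$. For $t\in[-1,1]$, put
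$$
p_t(x,y)=q(x)\{q(y)+t\sin(x)g(y)\}.
$$
This is the law of $X_1=N_1$, $X_2=f_t(X_1,N_2)$, where both noises have density $q$ and $f_t(x,\cdot)$ is the increasing map carrying $q$ to the conditional density.

The map $f_t(x,\cdot)$ is the identity outside a compact subset of $(1,2)$. It is smooth in $(t,x,n)$, periodic in $x$, and has a positive derivative in $n$. Hence Assumptions 1, 2 and 4 hold uniformly in $t$. With Gaussian noise, Assumption 3 is vacuous. The graph is $1\to2$ for $t\ne0$ and is empty for $t=0$.

Since $p_t$ is affine in $t$, the law $Q_m$ depends only on the first $m$ moments of $t$. Take the laws of $t$ to be the normalized Gauss–Legendre quadrature rules with $2m$ nodes and with $2m+1$ nodes. Both have positive weights and match the first $m$ moments of the uniform distribution on $[-1,1]$. The first has no node at zero, and the second has one.

(c) For $k=2,\dots,d$, let $\Pi_k$ be concentrated on the model with $X_1=\tanh(X_k)+N_1$ and $X_i=N_i$ for $i\ne1$. All noises are standard Laplace. Since $\tanh'(x)\ge e^{-2|x|}$, we have $\omega_M(\eta)\le\sqrt\eta$. Assumptions 1–5 hold with $r=2$, $D=B=\lambda=\rho=1$, $\gamma=1/2$ and an absolute constant $L$.

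The log-likelihood ratio between any two of these models is at most $2$ per sample. The Kullback–Leibler divergence between their laws of $E$ pairs is therefore at most $4E$. Their parent sets are distinct, so Fano's inequality gives the stated bound. □
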